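\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bh}{\mathbf{h}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Hierarchical TAP Equations\\ for the Sherrington--Kirkpatrick Model at $\beta<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adhikari, Brennecke, von Soosten and Yau proved the hierarchical (cavity) form of the Thouless--Anderson--Palmer equations for the one and two point functions of the Sherrington--Kirkpatrick model, with mean square error bounds, for $\beta^2<\log 2$. We give a short proof of their theorem which works for all $\beta<1$, uniformly in the external field. Both equations follow from one contraction estimate for the response of the magnetizations to a small independent field. The only outside input is the Gaussian Poincar\'e inequality. We need no stochastic calculus, no overlap concentration and no prior bound on the decay of correlations.
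\end{abstract}

\section{Introduction}

The Sherrington--Kirkpatrick (SK) model \cite{SK} assigns to $\sigma\in\{-1,1\}^N$ the energy
\[
H_N(\sigma)=\sum_{1\le i<j\le N} g_{ij}\sigma_i\sigma_j+h\sum_{i=1}^N\sigma_i .
\]
Here $h\in\R$, and the $g_{ij}$, $i<j$, are independent centered Gaussians of variance $t/N$, where $t=\beta^2$. We put $g_{ji}=g_{ij}$ and $g_{ii}=0$. Writing $\langle\cdot\rangle$ for the average with weights proportional to $e^{H_N(\sigma)}$, the magnetizations and two point functions are
\[
m_i=\langle\sigma_i\rangle,\qquad m_{ij}=\langle\sigma_i\sigma_j\rangle-\langle\sigma_i\rangle\langle\sigma_j\rangle .
\]
The same quantities in the system with the spin $\sigma_i$ deleted are denoted by $m_k^{(i)}$ and $m_{kl}^{(i)}$.

Thouless, Anderson and Palmer (TAP) \cite{TAP} proposed a closed system of approximate equations for the $m_i$. In its hierarchical, or cavity, form \cite[Chapter V]{MPV}, it says that $\sigma_i$ behaves like a single spin in the field $h+\sum_k g_{ik}m_k^{(i)}$. The high temperature proofs of the TAP equations by Talagrand \cite{Tal} and Chatterjee \cite{Cha} start from the concentration of the overlap of two replicas. For the hierarchical equation, see \cite[Lemma 1.7.4]{Tal}, where $t<1/4$, and \cite[Lemma 1]{ChTa}. Overlap concentration has recently been proved by Kusuoka and Nakajima for all $t<1$ \cite{KN1} and, for $h>0$, under the strict de Almeida--Thouless condition \cite{KN2}.

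Adhikari, Brennecke, von Soosten and Yau \cite{ABSY} found a proof for $t<\log2$ which avoids the overlap and also yields an equation for the $m_{ij}$. They treat the couplings as Brownian motions. It\^o's formula and a Gronwall estimate, iterated over the rows of the coupling matrix, give the decay of the two point functions. A second iteration gives the decay of the three point functions, and further It\^o expansions turn these bounds into the two equations.

Our purpose is to give a simpler proof of their main result, \cite[Theorem 1.1]{ABSY}. The proof also enlarges the range $t<\log 2$ to $t<1$ and makes the exponent explicit.

\begin{theorem}\label{thm:main}
Let $0\le t<1$. There is a constant $C_t$ such that, for all $N$, $h$ and $i$,
\begin{equation}\label{eq:TAP1}
\E\bigg[m_i-\tanh\Big(h+\sum_{k\ne i}g_{ik}m_k^{(i)}\Big)\bigg]^2\le\frac{C_t}{N}.
\end{equation}
If $0<\epsilon\le1$ and $(1+\epsilon)^2t<1$, there is a constant $C_{t,\epsilon}$ such that, for all $N$, $h$ and $i\ne j$,
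\begin{equation}\label{eq:TAP2}
\E\bigg[m_{ij}-\bigg(1-\tanh^2\Big(h+\sum_{k\ne i}g_{ik}m_k^{(i)}\Big)\bigg)\sum_{l\ne i}g_{il}m_{lj}^{(i)}\bigg]^2\le\frac{C_{t,\epsilon}}{N^{1+\epsilon}}.
\end{equation}
\end{theorem}

For each $t<1$, all sufficiently small $\epsilon>0$ are admissible. For $t<1/4$ one may take $\epsilon=1$, which gives the rate $N^{-2}$ in \eqref{eq:TAP2}. We make no claim about the part of the de Almeida--Thouless region where $t\ge1$.

The idea is as follows. The spin $\sigma_i$ acts on the other spins through the field $\pm(g_{ik})_k$, which is independent of their mutual couplings. Equation \eqref{eq:TAP1} holds if this field moves each of their magnetizations by $O(N^{-1/2})$, and \eqref{eq:TAP2} holds if, in addition, the response is linear to leading order. Now each magnetization is exactly the hyperbolic tangent of an effective field, and the interaction part of that field is an odd function of one row of couplings. It therefore has mean zero, and the Poincar\'e inequality bounds its response in $L^2$ by $\sqrt t$ times the response of the magnetizations in a smaller system. The same is true of the nonlinear part of the response. Since $\tanh$ is $1$-Lipschitz, both estimates close when $t<1$.

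Several ingredients come from earlier work. Closest to our argument are the high temperature susceptibility bounds for long-range spin glasses in \cite[Proposition 5]{LR} and in the paper of Franz, Parisi and Ricci-Tersenghi \cite[Lemma 2.1]{FPR}. There, the Poincar\'e inequality for an odd function of one row gives a contraction for the mean square of the two point functions. From \cite{ABSY} we take the formula for $m_{ij}$ in \eqref{eq:mij} below, the use of bounds that are uniform over subsystems, and the use of a moment slightly above two. Taylor expansion in the cavity field is a standard part of the cavity method; see \cite{DHMR} for a recent use together with overlap concentration. What we add is to run the contraction on the increment and the Taylor remainder of the magnetizations, in place of the correlation functions. A single lemma then replaces both decay estimates of \cite{ABSY} and the It\^o expansions that follow them, and three point functions never appear.

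Section \ref{sec:notation} fixes the notation. Section \ref{sec:response} contains the contraction estimate, and Theorem \ref{thm:main} is deduced from it in Section \ref{sec:TAP}.

\section{Notation}\label{sec:notation}

We write $[N]=\{1,\dots,N\}$, $\|X\|_r=(\E|X|^r)^{1/r}$, and $g_j=(g_{jk})_{k\in[N]}\in\R^N$ for the $j$-th row of couplings. We may assume $N\geq 2$. Throughout, $t$ and $\epsilon$ are as in Theorem \ref{thm:main}, and
\[
p=2+2\epsilon\le4,\qquad \kappa=\frac{p\sqrt t}{2}<1,\qquad \eta=\frac{2}{(1-\kappa)\sqrt N}.
\]

For $V\subset[N]$ and an arbitrary field $x\in\R^N$, let
\[
\Phi^V(x)=\log\sum_{\sigma\in\{-1,1\}^V}\exp\Big(\sum_{k,l\in V,\;k<l}g_{kl}\sigma_k\sigma_l+\sum_{k\in V}x_k\sigma_k\Big),\qquad \Phi^\emptyset=0 .
\]
The symbols $\partial_k$ and $\nabla$ always refer to $x$. For $k,l\in V$, the magnetizations and two point functions of this system are $m_k^V=\partial_k\Phi^V$ and $\partial_lm_k^V$. Both are bounded by $1$ in absolute value. The quantities in Theorem \ref{thm:main} are their values at $\bh=(h,\dots,h)$ for $V=[N]$ and $V=[N]\setminus\{i\}$.

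Let $j\in V$ and $W=V\setminus\{j\}$. The configurations with $\sigma_j=\pm1$ have total weight $\exp(\pm x_j+\Phi^W(x\pm g_j))$. Hence
\begin{equation}\label{eq:cavity}
m_j^V(x)=\tanh\theta_j^V(x),\qquad \theta_j^V(x):=x_j+\frac12\Big[\Phi^W(x+g_j)-\Phi^W(x-g_j)\Big].
\end{equation}

Finally, we fix the site $i$ of Theorem \ref{thm:main}. The increment and the Taylor remainder of a smooth function $f$ on $\R^N$ in the directions $\pm g_i$ are denoted by
\[
D_\pm f(x)=f(x\pm g_i)-f(x),\qquad R_\pm f(x)=D_\pm f(x)\mp g_i\cdot\nabla f(x).
\]
These operators are linear, and they commute with translations and derivatives in $x$.

\section{Bounds on the Response to an Independent Field}\label{sec:response}

The Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM} states that
\[
\Var G(X)\le s\sum_k\E\Big(\frac{\partial G}{\partial X_k}(X)\Big)^2
\]
if $X$ is a vector of independent centered Gaussians of variance $s$ and $G$ is $C^1$ and square integrable. We use it in the following form, obtained by the usual device of applying it to a power.

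\begin{lemma}\label{lm:odd}
Let $j\in[N]$, $W\subset[N]\setminus\{j\}$ and $r\ge2$. Let $F$ be a $C^1$ function of the couplings which, together with its first derivatives, grows at most polynomially. Suppose that $F$ is odd in the vector $(g_{jk})_{k\in W}$ when the other couplings are fixed. Then
\[
\|F\|_r\le\frac{r\sqrt t}{2}\,\max_{k\in W}\Big\|\frac{\partial F}{\partial g_{jk}}\Big\|_r ,
\]
where both sides are zero if $W=\emptyset$.
\end{lemma}

\begin{proof}
The function $G=|F|^{r/2-1}F$ is $C^1$ and odd in $(g_{jk})_{k\in W}$, so it has mean zero given the other couplings. We apply the Poincar\'e inequality in $(g_{jk})_{k\in W}$, average over the other couplings and use H\"older's inequality:
\[
\|F\|_r^r=\E\,G^2\le\frac tN\,\frac{r^2}{4}\sum_{k\in W}\E\,|F|^{r-2}\Big(\frac{\partial F}{\partial g_{jk}}\Big)^2\le\frac{r^2t}{4}\,\|F\|_r^{r-2}\max_{k\in W}\Big\|\frac{\partial F}{\partial g_{jk}}\Big\|_r^2 .
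\]
Since $\|F\|_r<\infty$, the claim follows.
\end{proof}

The functions to which we apply Lemma \ref{lm:odd} are smooth, and they and their first derivatives grow at most linearly. We also need two bounds from calculus. The function $\sech^2=1-\tanh^2$ takes values in $[0,1]$, and its derivative is at most $4/(3\sqrt3)<1$ in absolute value. Since $\min(1,|v|)\le|v|^\epsilon$, we get the first of the inequalities
\begin{equation}\label{eq:calc}
\begin{split}
|\sech^2(u+v)-\sech^2u|&\le|v|^\epsilon,\\
|\tanh(u+v)-\tanh u-v\sech^2u|&\le|v|^{1+\epsilon},
\end{split}
\end{equation}
for all $u,v\in\R$. The second follows by integration.

\begin{lemma}\label{lm:response}
For all $V\subset[N]\setminus\{i\}$, all $j\in V$ and all deterministic $x\in\R^N$,
\[
\big\|D_\pm m_j^V(x)\big\|_p\le\eta,\qquad \big\|R_\pm m_j^V(x)\big\|_2\le\frac{\eta^{1+\epsilon}}{1-\sqrt t}.
\]
\end{lemma}

\begin{proof}
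Fix the sign and write $D=D_\pm$, $R=R_\pm$. Let
\[
a=\sup_{V,j,x}\big\|Dm_j^V(x)\big\|_p,\qquad b=\sup_{V,j,x}\big\|Rm_j^V(x)\big\|_2,
\]
with $V,j,x$ ranging as in the statement. Both are finite, since $|Dm_j^V|\le2$ and $|Rm_j^V|\le2+\sum_k|g_{ik}|$.

Now fix $V,j,x$, and put $W=V\setminus\{j\}$ and $\theta=\theta_j^V$. By \eqref{eq:cavity},
\[
D\theta(x)=\pm g_{ij}+F_D,\qquad R\theta(x)=F_R,
\]
where, for $L\in\{D,R\}$,
\[
F_L=\frac12\Big[(L\Phi^W)(x+g_j)-(L\Phi^W)(x-g_j)\Big].
\]
The random function $L\Phi^W$ involves only the couplings within $W\cup\{i\}$, a set which does not contain $j$. It depends on its argument only through the coordinates in $W$. Therefore $F_L$ is odd in $(g_{jk})_{k\in W}$, and for $k\in W$
\[
\frac{\partial F_L}{\partial g_{jk}}=\frac12\Big[(Lm_k^W)(x+g_j)+(Lm_k^W)(x-g_j)\Big].
\]
For the same reasons, conditioning on $(g_{jl})_{l\in W}$ leaves the law of the function $Lm_k^W$ unchanged and makes the relevant coordinates of $x\pm g_j$ deterministic. The right hand side thus has $L^p$ norm at most $a$ if $L=D$, and $L^2$ norm at most $b$ if $L=R$. Lemma \ref{lm:odd} and the bound $\|g_{ij}\|_p\le\|g_{ij}\|_4\le2/\sqrt N=(1-\kappa)\eta$ give
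\begin{equation}\label{eq:theta}
\|D\theta(x)\|_p\le(1-\kappa)\eta+\kappa a,\qquad \|R\theta(x)\|_2\le\sqrt t\,b .
\end{equation}

It remains to pass from $\theta$ to $m_j^V=\tanh\theta$. First, $|Dm_j^V|\le|D\theta|$. Taking the supremum over $V,j,x$ yields $a\le(1-\kappa)\eta+\kappa a$, that is, $a\le\eta$. This is the first claim, and by \eqref{eq:theta} it also gives $\|D\theta(x)\|_p\le\eta$.

Second, the chain rule and the identity $\pm g_i\cdot\nabla\theta=D\theta-R\theta$ show that
\[
Rm_j^V=\Big[\tanh(\theta+D\theta)-\tanh\theta-(D\theta)\sech^2\theta\Big]+(R\theta)\sech^2\theta .
\]
So $|Rm_j^V|\le|D\theta|^{1+\epsilon}+|R\theta|$ by \eqref{eq:calc}. Since $p=2(1+\epsilon)$, we obtain
\[
\big\|Rm_j^V(x)\big\|_2\le\|D\theta(x)\|_p^{1+\epsilon}+\|R\theta(x)\|_2\le\eta^{1+\epsilon}+\sqrt t\,b .
\]
Taking the supremum gives $b\le\eta^{1+\epsilon}+\sqrt t\,b$, which is the second claim.
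\end{proof}

\section{Proof of the Hierarchical TAP Equations}\label{sec:TAP}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $W=[N]\setminus\{i\}$. We compare the exact effective field at $i$ with its approximation,
\[
\theta=\theta_i^{[N]}(\bh)=h+\frac12\Big[\Phi^W(\bh+g_i)-\Phi^W(\bh-g_i)\Big],\qquad \bar\theta=h+\sum_{k\ne i}g_{ik}m_k^{(i)} .
\]
The difference $\theta-\bar\theta$ is odd in $(g_{ik})_{k\in W}$. Since $m_k^{(i)}=m_k^W(\bh)$, its derivatives are
\[
\frac{\partial(\theta-\bar\theta)}{\partial g_{ik}}=\frac12(D_++D_-)\,m_k^W(\bh).
\]
Lemmas \ref{lm:odd} and \ref{lm:response} therefore give
\begin{equation}\label{eq:field}
\|\theta-\bar\theta\|_p\le\kappa\eta\le\eta .
\end{equation}
As $m_i=\tanh\theta$, it follows that $\|m_i-\tanh\bar\theta\|_2\le\eta$. Choosing any admissible $\epsilon$ that depends only on $t$ proves \eqref{eq:TAP1}.

For $j\ne i$, we differentiate $m_i^{[N]}=\tanh\theta_i^{[N]}$ with respect to $x_j$ at $x=\bh$. This gives
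\begin{equation}\label{eq:mij}
m_{ij}=u\sech^2\theta,\qquad u=\frac12(D_+-D_-)\,m_j^W(\bh).
\end{equation}
The sum $\bar u=\sum_{l\ne i}g_{il}m_{lj}^{(i)}$ in \eqref{eq:TAP2} equals $g_i\cdot\nabla m_j^W(\bh)$, so
\[
u-\bar u=\frac12(R_+-R_-)\,m_j^W(\bh).
\]
By \eqref{eq:calc}, we have $|m_{ij}-\bar u\sech^2\bar\theta|\le|u|\,|\theta-\bar\theta|^\epsilon+|u-\bar u|$. H\"older's inequality with $\frac12=\frac1p+\frac\epsilon p$, Lemma \ref{lm:response} and \eqref{eq:field} now yield
\[
\big\|m_{ij}-\bar u\sech^2\bar\theta\big\|_2\le\|u\|_p\,\|\theta-\bar\theta\|_p^\epsilon+\|u-\bar u\|_2\le\Big(1+\frac1{1-\sqrt t}\Big)\eta^{1+\epsilon}.
\]
Since $\eta^2=4(1-\kappa)^{-2}N^{-1}$, squaring gives \eqref{eq:TAP2}.
\end{proof}

\noindent\emph{Remarks:}
\begin{itemize}
\item[1)] The decay of the two point functions, which is the starting point in \cite{ABSY}, is a by-product here. By \eqref{eq:mij} and Lemma \ref{lm:response}, $\|m_{ij}\|_p\le\eta=O(N^{-1/2})$ for $i\ne j$.
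\item[2)] We never used that the coordinates of $\bh$ are equal. Theorem \ref{thm:main} holds with the same constants for any deterministic fields $h_1,\dots,h_N$, with $h_i$ in place of $h$ in \eqref{eq:TAP1} and \eqref{eq:TAP2}.
\end{itemize}

\end{document}
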